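# Depth Dispersion and the Fragility of Supply Networks

Claude

*Autonomous unpublished manuscript*

*We characterize equilibrium investment in the deep supply networks of Elliott, Golub, and Leduc (2022), for any $m\ge2$ inputs and $n\ge2$ suppliers per input, without their single-peakedness assumption. Whether an interval of productivities puts the network on the precipice depends on the distribution of supply chain depths. Suppose $m\ge3$ or $n\le3$. If depths have bounded mean absolute deviation, such an interval always exists. If depths are diffuse, it exists exactly when aggregate gross profit is higher at some reliability below the critical level than at that level. The original theorem therefore needs an additional hypothesis. If $m=2$, $n\ge4$, and profits respond weakly enough to competition, no depth distribution yields such an interval.* (*JEL* D21, D85, L14)

A maker of medical scanners cannot ship a unit without a magnet, a detector, and a control board. Each comes from one of a few qualified suppliers, which have specialized suppliers of their own. The firm can spend to make deliveries more dependable, but it may not know whether the chain above it has ten tiers or fifty. We show that this uncertainty can decide whether a network of such firms is fragile.

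Our setting is the model of Elliott, Golub, and Leduc (2022), henceforth EGL. Each firm needs $m$ inputs, has $n$ potential suppliers for each, and invests in the strength of its relationships. When chains are deep, the share of firms able to produce drops from a positive level $r_c$ to zero as strength falls through a threshold $x_c$, the *precipice*.

EGL's main result, their Theorem 1, assumes that $m\ge3$ and that a firm's profit has one interior local maximum. It states that rising productivity takes the network through an unproductive regime, a *critical* regime with strength at $x_c$, and a noncritical regime. The critical regime is asserted to occupy an interval of positive length, however depths are distributed, provided they are large. EGL leave $m=2$ open and report numerical evidence that it behaves in the same way.

We solve for the limiting equilibrium and determine when the critical regime is present. There are four main findings.

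First, the thresholds between regimes can be read from one explicit function, for all $m,n\ge2$ and with no assumption on local maxima (Theorem 1). The regimes are ordered as in EGL if all firms have the same depth, if depths are diffuse, or if $m=2$. An example shows that the ordering can otherwise fail.

Second, when $m\ge3$ or $n\le3$, the critical regime depends on how dispersed depths are (Theorem 2). It always exists if their mean absolute deviation is bounded. If depths are diffuse and aggregate gross profit rises with reliability, it does not exist. Geometric depths, EGL's leading example, are diffuse, so this gives a counterexample to their theorem. Under the same condition on profit, if no depth has probability above $q$, the regime has length $O(q\log(e/q))$, and this order is attained.

Third, we settle the case of two inputs. With bounded dispersion, a critical regime exists for all admissible profit functions if and only if $n\le3$ (Theorems 2 and 3).

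Fourth, with diffuse depths, the lowest productivity that permits production is unchanged when firms may choose different strengths. For common and geometric depths we also find the exact rate at which critical equilibria approach the precipice.

The mechanism is as follows. On the precipice, a low average reliability can mean that every supplier is somewhat unreliable, which can make protection more valuable. It can also mean that shallow chains work while deep chains have failed altogether. A firm that may be in a failed chain has less reason to invest. The depth distribution determines which description applies.

## I. Model: The Supply Network and Investment

### A. *Production*

Fix integers $m,n\ge2$. There is a unit mass of firms, and each draws a depth $d\in\mathbb Z_+$ from a distribution $\mu$. Firms of depth zero are functional. A firm of depth $d\ge1$ has, for each of $m$ inputs, $n$ independently drawn potential suppliers of depth $d-1$. Each link operates independently, with a probability equal to the buyer's *relationship strength*. The firm is functional if, for every input, it has an operating link to a functional supplier.

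Let $F(z)=(1-(1-z)^n)^m$. When all firms have strength $x$, the reliabilities of a depth-$d$ firm and of the network are
$$r_0(x)=1,\qquad r_d(x)=F\big(x\,r_{d-1}(x)\big),\qquad \rho(x,\mu)=\sum_{d\ge0}\mu(d)\,r_d(x).\tag{1}$$

We study *deep* sequences $(\mu_\tau)$, meaning that $\mu_\tau(\{0,\dots,D\})\to0$ for every $D$. Let $q_\tau=\max_d\mu_\tau(d)$. Depths are *diffuse* if $q_\tau\to0$, as for geometric or Poisson distributions with mean $\tau$. Depth is *common* if $\mu_\tau$ is the point mass $\delta_\tau$.

### B. *Payoffs and Equilibrium*

Before learning its depth, a firm chooses a strength $y\in[\underline x,1)$. If the others choose $x$, it earns
$$g\big(\rho(x,\mu)\big)\,P(y;x)-\frac1\kappa\,c(y-\underline x),\qquad P(y;x)=\mu(0)+\sum_{d\ge1}\mu(d)\,F\big(y\,r_{d-1}(x)\big).\tag{2}$$
Here $\kappa>0$ is productivity, $g$ is the gross profit of a functional firm, and $P$ is the probability of being functional. The expectation over depth is taken outside $F$ because all of a firm's suppliers have the same depth. We maintain two properties, in which $x_c$ is the precipice defined in Section II.

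**Property 1:** $0<\underline x<x_c$ and $c(0)=c'(0)=0$. On $[0,1-\underline x)$, the marginal cost $c'$ is continuously differentiable, strictly increasing, convex, and unbounded.

**Property 2:** $g$ is continuous and nonincreasing on $[0,1]$ and positive on $[0,1)$.

These are weak forms of EGL's Properties B′ and C. We add only that $\underline x>0$, which leaves room for the negative shocks to $\underline x$ through which EGL define fragility. Convexity gives $c''(u)\ge c'(u)/u>0$ for $u>0$.

An *equilibrium* is a strength $x$ such that $y=x$ maximizes (2). EGL select the equilibrium with the highest welfare, which they identify with the greatest equilibrium. We study the greatest equilibrium directly.[^1]

[^1]: Welfare is $h(\rho)-c(x-\underline x)/\kappa$, where $h$ is gross output. The two selections coincide if $h'>g$. Let $x'>x$ be equilibria with reliabilities $\rho'>\rho$. Optimality of $x'$ bounds its extra cost by $g(\rho')(\rho'-P(x;x'))\le g(\rho')(\rho'-\rho)<h(\rho')-h(\rho)$.

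## II. Reliability and Incentives at Given Relationship Strengths

### A. *The Return to Stronger Relationships*

Define $\psi:[0,1]\to\mathbb R_+$ by $\psi(F(z))=zF'(z)$. For a firm that is functional with probability $w$, the number $\psi(w)$ is the marginal effect of a proportional increase in its strength. Let $M(x)=x\,c'(x-\underline x)$, which is increasing and convex. Since $\psi(1)=0$, the first-order condition for $x$ to be an equilibrium is
$$M(x)=\kappa\,g\big(\rho(x,\mu)\big)\sum_{d\ge0}\mu(d)\,\psi\big(r_d(x)\big).\tag{3}$$

All proofs are in the Appendix.

LEMMA 1: *The function $\psi$ is strictly concave, and $\psi(w)/w$ decreases strictly from $m$ to $0$. Let $r_c\in(0,1)$ solve $\psi(r_c)=r_c$. Then $\psi'(r_c)<0$ if $m\ge3$ or $n\le3$, and $\psi'(r_c)>0$ if $m=2$ and $n\ge4$.*

We call "$m\ge3$ or $n\le3$" the *substitutes case*, because more reliable suppliers then lower the return to investment at $r_c$. Set $z_c=F^{-1}(r_c)$ and $x_c=z_c/r_c$, and define
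$$X(w)=\begin{cases}x_c,& w\le r_c,\\ F^{-1}(w)/w,& w\ge r_c.\end{cases}$$
This is the strength that a deep network needs in order to reach reliability $w$. Part (ii) of the next lemma is, in substance, EGL's Proposition 1.

LEMMA 2: (*i*) *We have $x_c<1$ and $F(z)\le z/x_c$, with equality only at $0$ and $z_c$. Also $F''<0$ on $[z_c,1)$. The function $\hat F$ equal to $z/x_c$ on $[0,z_c]$ and to $F$ on $[z_c,1]$ is differentiable and concave, and $\hat F\ge F$.*

(*ii*) *The function $X$ is continuous, and strictly increasing on $[r_c,1]$. If $x<x_c$, then $r_d(x)\le(x/x_c)^d$. If $x=X(w)$ with $w\ge r_c$, then $r_d(x)\downarrow w$.*

### B. *Suppliers on the Precipice*

For $w\in(0,1)$ and large $\tau$, there is a unique strength $X_\tau(w)$ with $\rho(X_\tau(w),\mu_\tau)=w$. Let $\nu^w_\tau$ be the law of the supplier reliability $s=r_{d-1}(X_\tau(w))$ when $d\sim\mu_\tau$, with $s=0$ if $d=0$. If $\nu_\tau^w$ converges weakly to some $\nu^w$ for every $w$, we call $(\nu^w)$ the *profile* of the sequence.

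LEMMA 3: (*i*) *Every deep sequence has a subsequence with a profile. For a sequence with a profile, $(X_\tau(w),\nu^w_\tau)\to(X(w),\nu^w)$ locally uniformly on $(0,1)$, and the limit is continuous in $w$.*

(*ii*) *If $w\ge r_c$, then $\nu^w=\delta_w$. If $w<r_c$, then $\nu^w([0,r_c])=1$ and $\int F(x_cs)\,\nu^w(ds)=w$.*

(*iii*) *Common and diffuse sequences have profiles. For $w<r_c$ these are, respectively,*
$$\nu^w=\delta_{F^{-1}(w)/x_c}\qquad\text{and}\qquad \nu^w=\frac w{r_c}\,\delta_{r_c}+\Big(1-\frac w{r_c}\Big)\delta_0 .$$

From now on we assume that the sequence has a profile. By part (i), this requires at most passing to a subsequence. At reliability $w$, the sum in (3) converges to
$$\Psi(w)=\int\psi\big(F(X(w)s)\big)\,\nu^w(ds).$$
For $w\ge r_c$ we have $\Psi(w)=\psi(w)$. For $w<r_c$, Lemma 1 and Jensen's inequality give
$$w\le\Psi(w)\le\psi(w).\tag{4}$$
Diffuse depths attain the lower bound, and common depth attains the upper bound.

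## III. Equilibrium Supply Networks and Their Fragility

### A. *Equilibrium Reliability*

For $w\in(0,1)$, define
$$K(w)=\frac{M(X(w))}{g(w)\Psi(w)},\qquad U_w(y)=\frac{M(X(w))}{\Psi(w)}\int F(ys)\,\nu^w(ds)-c(y-\underline x).$$
Thus $K(w)$ is the productivity at which reliability $w$ satisfies the limiting first-order condition. The function $U_w$ is a firm's payoff at that productivity, rescaled. Note that $K$ is continuous and tends to infinity at both ends of $(0,1)$.

DEFINITION 1: *A level $w$ is **sustainable** if $X(w)$ maximizes $U_w$. It is **strictly sustainable** if the maximizer is unique and $U_w''(X(w))<0$.*

PROPOSITION 1: *Fix $\kappa>0$.*

(*i*) *Suppose that, along some subsequence, equilibria $x_\tau$ have reliabilities converging to $w$. Then either $w=0$ and $x_\tau\to\underline x$, or $w\in(0,1)$ is sustainable, $K(w)=\kappa$, and $x_\tau\to X(w)$.*

(*ii*) *Suppose every level in $[w_1,w_2]$ is strictly sustainable and $(K(w_1)-\kappa)(K(w_2)-\kappa)<0$. Then for all large $\tau$ there is an equilibrium with reliability in $(w_1,w_2)$.*

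The firm's problem is not concave, which is why EGL restrict its local maxima. The next lemma replaces that restriction. It refers to the condition
$$y\,c''(y-\underline x)>(m-1)\,c'(y-\underline x)\quad\text{for all }y\in(\underline x,1).\tag{5}$$
Since $c''(u)\ge c'(u)/u$, this holds for every admissible cost function if $\underline x\ge(m-2)/(m-1)$. In particular, it holds whenever $m=2$.

LEMMA 4: (*i*) *For any $\mu$ with $\mu(0)<1$, every $x\in[x_c,1)$ satisfying (3) is an equilibrium. There is an $\eta_0\in(0,r_c)$, independent of the profile, such that every $w>r_c-\eta_0$ is strictly sustainable.*

(*ii*) *If depths are diffuse or (5) holds, every level is strictly sustainable.*

(*iii*) *If depth is common, every level above a sustainable one is strictly sustainable.*

Let $(w_0,1)$ be the largest interval of this form whose elements are all strictly sustainable, so that $w_0\le r_c-\eta_0$. Define
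$$\kappa_0=\inf_{w\text{ sustainable}}K(w),\qquad \underline\kappa=\inf_{w>w_0}K(w),\qquad \bar\kappa=\min_{w\ge r_c}K(w).$$
Then $0<\kappa_0\le\underline\kappa\le\bar\kappa$, and $\bar\kappa$ does not depend on the profile. For $\kappa>\underline\kappa$, let
$$w^*(\kappa)=\max\{w:K(w)\le\kappa\}.$$
Since $K(w^*(\kappa))=\kappa$, the function $w^*$ is strictly increasing. It therefore equals its left limit $w^*(\kappa-)$ outside a countable set.

THEOREM 1: *Fix any $m,n\ge2$. For each $\kappa>0$ and all large $\tau$ there is a greatest equilibrium $x_\tau^*(\kappa)$, with reliability $\rho_\tau^*(\kappa)$. As $\tau\to\infty$:*

(*i*) *If $\kappa<\kappa_0$, then $x^*_\tau(\kappa)\to\underline x$ and $\rho^*_\tau(\kappa)\to0$.*

(*ii*) *If $\underline\kappa<\kappa<\bar\kappa$, then $x^*_\tau(\kappa)\to x_c$ from below.*

(*iii*) *If $\kappa>\bar\kappa$, then $\liminf x_\tau^*(\kappa)>x_c$.*

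(*iv*) *If $\kappa>\underline\kappa$, all limit points of $\rho^*_\tau(\kappa)$ lie in $[w^*(\kappa-),w^*(\kappa)]\subset(0,1)$, and $x^*_\tau(\kappa)-X(\rho_\tau^*(\kappa))\to0$.*

*For each $\kappa_1>\underline\kappa$ and all large $\tau$, the function $x_\tau^*$ is strictly increasing on $[\kappa_1,\infty)$. Finally, $\kappa_0=\underline\kappa$ if depths are diffuse, if depth is common, or if (5) holds.*

In case (ii) the network is fragile in EGL's sense. Reliability is bounded away from zero, but by Lemma 2 it tends to zero after any fixed reduction in strength. In case (iii) the network survives small shocks.

In the substitutes case, $\psi$ decreases on $[r_c,1]$, so $K$ increases strictly there. Then $w^*$ is continuous above $\bar\kappa$, and
$$\bar\kappa=K(r_c)=\frac{x_c\,c'(x_c-\underline x)}{r_c\,g(r_c)}.\tag{6}$$

### B. *When Is There a Critical Regime?*

We say there is a *critical regime* if $x_\tau^*(\kappa)\to x_c$ for all $\kappa$ in an interval of positive length. By Theorem 1, there is one if $\underline\kappa<\bar\kappa$, and there is none if $\kappa_0=\bar\kappa$.

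THEOREM 2: *Suppose $m\ge3$ or $n\le3$.*

(*i*) *If depths are diffuse, then*
$$\kappa_0=\underline\kappa=\frac{x_c\,c'(x_c-\underline x)}{\max_{w\le r_c}w\,g(w)}.$$
*There is a critical regime if and only if $wg(w)>r_cg(r_c)$ for some $w<r_c$.*

(*ii*) *If $\sup_\tau\sum_d\mu_\tau(d)\,|d-D_\tau|<\infty$ for some integers $D_\tau$, then $\underline\kappa<\bar\kappa$.*

(*iii*) *There is a constant $C>0$, depending only on $m,n,\underline x,c,g$, for which the following hold for all $q\in(0,1]$. If $wg(w)$ is nondecreasing on $[0,r_c]$ and $\limsup q_\tau\le q$, then*
$$\bar\kappa-\kappa_0\le C\,q\log(e/q).$$
*If each $\mu_\tau$ is uniform on $1/q$ consecutive depths, then $\bar\kappa-\underline\kappa\ge C^{-1}q\log(e/q)$.*

THEOREM 3: *Suppose $m=2$ and $n\ge4$. Let $g$ be continuously differentiable, with $|g'|/g<\psi'(r_c)/r_c$ on $[0,r_c]$. Then $\kappa_0=\bar\kappa$ for every profile, so there is no critical regime. Moreover, there is a $\gamma>0$ such that $\liminf x_\tau^*(\kappa)\ge x_c+\gamma$ for all $\kappa>\bar\kappa$.*

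*The Reasons behind the Theorems.*—Start at the top of the precipice and lower $\kappa$. Firms keep paying for strength $x_c$ only if a fall in reliability raises the return $g(w)\Psi(w)$.

With common depth, all suppliers deteriorate together and $\Psi=\psi$. In the substitutes case this raises the return, even if $g$ is constant. When $m=2$ and $n\ge4$ it lowers the return, unless $g$ is steep enough to compensate.

With diffuse depths, reliability falls through the complete failure of the deepest chains. Surviving firms still face suppliers of reliability $r_c$, so their need for protection is unchanged. The expected return is $wg(w)$, which is aggregate gross profit. The precipice can then absorb a fall in productivity only if firms as a group earn more when fewer of them produce.

### C. *Two Examples*

*A Counterexample to the Original Theorem.*—Take $m=3$ and $n=2$, so that $r_c=(24/25)^3$ and $x_c=0.8/r_c\approx0.904$. Let
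$$\underline x=\tfrac12,\qquad c'(u)=\frac{u}{1/2-u},\qquad g(w)=1-\frac w3,\qquad h(w)=3w-w^2,$$
and let depths be geometric with mean tending to infinity. (Mean $\tau^2$ meets EGL's tail condition literally.)

EGL's Properties A, B′, and C hold. Condition (5) holds, so by (A3) below each firm's payoff has exactly one interior local maximum, as their Assumption 1 requires. Since $h'>g$, their selection is the greatest equilibrium. But $wg(w)$ is increasing, so Theorem 2(i) gives $\kappa_0=\bar\kappa$. The selected strength tends to $x_c$ for at most one value of $\kappa$.

This contradicts EGL's Theorem 1, read with thresholds that do not depend on its tolerance $\epsilon$. Their notation indicates that reading, and their Proposition 3 on fragility requires it. Their graphical argument evaluates best responses at a single supplier reliability. By Lemma 3(iii), this is accurate on the precipice for common depth but not for diffuse depths.

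*Regimes Out of Order.*—The equality $\kappa_0=\underline\kappa$ cannot be asserted for every profile. Take $m=3$, $\underline x=x_c/3$, $c'(u)=u$ for $u\le x_c-\underline x$, and
$$\mu_\tau=\theta\,\delta_\tau+(1-\theta)\,\delta_{2\tau},\qquad g(w)=e^{-\Lambda w}.$$
For small $\theta$ and then large $\Lambda$, the greatest equilibrium is critical at one productivity, while every equilibrium is unproductive in the limit at a higher one. The Appendix verifies this.

## IV. Discussion of the Model

### A. *Robustness: Firms Choosing Different Strengths*

Because payoffs are not concave, one might expect production to survive at lower productivities if some firms invest heavily and others do not. Let strengths have a distribution $\sigma$, the same for every product and independent of depth. Then $r_d=R(r_{d-1})$, where $R(r)=\int F(yr)\,\sigma(dy)$. Call $\sigma$ a *mixed equilibrium* if it is concentrated on best responses.

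PROPOSITION 2: *Let $L=\max_{[0,1]}|F''|$. For any $\mu$ with $q=\max_d\mu(d)$, every mixed equilibrium with mean strength $\bar x$ and reliability $w$ satisfies*
$$M(\bar x)\le\kappa\,g(w)\,\min\big\{\psi(w),\ w+q+\sqrt{2Lq}\big\}.\tag{7}$$
*Along a deep sequence, if $\kappa>\bar\kappa$, no limit point of mixed-equilibrium reliabilities exceeds $w^*(\kappa)$. If depths are diffuse, this holds for all $\kappa>\underline\kappa$, and for $\kappa<\underline\kappa$ the only limit point is zero.*

Inequality (7) holds at finite depth and does not use profiles. It thus gives a separate check that the counterexample has no productive equilibrium below $\bar\kappa$.

### B. *Distance to the Precipice at Finite Depth*

PROPOSITION 3: *Let $A=2\pi^2x_c/(1-\psi'(r_c))$. Suppose equilibria $x_\tau$ have reliabilities converging to $w\in(0,r_c)$. With common depth, $\tau^2(x_c-x_\tau)\to A$. With geometric depths of mean $\tau$,*
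$$\tau^2(x_c-x_\tau)\to A\Big(\log\frac{r_c}{r_c-w}\Big)^{-2}.$$

Critical equilibria lie slightly below the precipice. They are productive because enough chains end before reliability has collapsed.

## V. Related Literature

The closest work is Elliott, Golub, and Leduc (2022). The model, the precipice, and the idea that equilibria bunch on it are theirs. So is the insight that local strategic substitutability drives the bunching, which they establish for $m\ge3$. Elliott and Golub (2022) survey the surrounding work. We know of no earlier analysis of how the depth distribution affects the existence of the critical regime, or of an earlier resolution of the case $m=2$.

Other papers link incentives to phase transitions through different channels. In Elliott, Golub, and Leduc (2023), strength is a public good, and the steepness of the reliability curve itself motivates contributions. Dasaratha (2023) obtains critical equilibria in a model of innovation. Amelkin and Vohra (2019), Titton (2024), and Grossman, Helpman, and Sabal (2024) study sourcing and protective investment in tiered supply chains.

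Our tools have classical sources. The iteration of S-shaped reliability functions goes back to Moore and Shannon (1956). The concavity of $\psi$ is an instance of the link between log-concave densities and concave density-quantile functions (see Bobkov 1996). The passage-time calculation behind Proposition 3 is the one familiar from intermittency (Pomeau and Manneville 1980). We prove the versions that we use.

## VI. Concluding Discussions

### A. *Amplification without a Critical Regime*

Small shocks can matter disproportionately even when there is no critical regime. Consider the substitutes case, with $g$ continuously differentiable. Above $r_c$ we have $X'/X=1/\psi(w)-1/w$, so $X(w)-x_c$ is of order $(w-r_c)^2$. The right derivative of $K$ at $r_c$ is positive. Hence the productivities above $\bar\kappa$ at which a shock of size $\epsilon$ destroys production form an interval of length of order $\sqrt\epsilon$. A critical regime adds an interval whose length does not vanish with $\epsilon$.

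### B. *Scope*

Our limits hold for fixed $\kappa$, and we do not determine the regime at the thresholds themselves. When $\kappa_0<\underline\kappa$, Proposition 1 gives a necessary condition and a sufficient condition for production in between. These leave open the borderline cases in which firms are indifferent or $K$ touches $\kappa$ without crossing it. We have not treated networks in which $m$ and $n$ vary across products.

## Appendix: Proofs

PROOF OF LEMMA 1:

For $z\in(0,1)$, put $t=z/(1-z)$ and
$$S(t)=\frac{(1+t)^n-1}{nt}=\sum_{j=0}^{n-1}\frac{(n-1)(n-2)\cdots(n-j)}{(j+1)!}\,t^j .$$
This increases strictly from $1$ to $\infty$. Differentiating $F$ gives, at $w=F(z)$,
$$\frac{\psi(w)}w=\frac m{S(t)},\qquad \psi'(w)=1+\frac{zF''(z)}{F'(z)}=1+\frac{m-1}{S(t)}-(n-1)t.\tag{A1}$$
Both expressions decrease strictly, which proves the first sentence of the lemma.

At $r_c$ we have $S(t_c)=m$, so $\psi'(r_c)=a-(n-1)t_c$ with $a=2-1/m$. Hence $\psi'(r_c)$ has the sign of $S_n-m$, where
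$$S_n=S\Big(\frac a{n-1}\Big)=\sum_{j=0}^{n-1}\frac{a^j}{(j+1)!}\prod_{i=0}^{j-1}\Big(1-\frac i{n-1}\Big).$$
This increases in $n$ and is less than $(e^a-1)/a$. For $m=3$ that bound is below $3$, because $e^{5/3}<6$. For $m\ge4$ it is below $(e^2-1)/2<4$. For $m=2$ we have $S_3=31/16<2<65/32=S_4$. ∎

PROOF OF LEMMA 2:

The elasticity of $F(z)/z$ is $\psi(w)/w-1$. So $F(z)/z$ increases strictly up to $z_c$, where it equals $1/x_c$, and then decreases strictly to $1$. This gives $x_c<1$, the bound on $F$, the equality $F'(z_c)=1/x_c$, and the claims about $X$. For $w\in[r_c,1)$, strict concavity gives $\psi'(w)<\psi(w)/w\le1$. So $F''<0$ on $[z_c,1)$ by (A1), and the claims about $\hat F$ follow.

The bound on $F$ gives $r_d\le(x/x_c)\,r_{d-1}$. For any $x$, the sequence $r_d(x)$ decreases to the largest fixed point of $r\mapsto F(xr)$. Positive fixed points solve $F^{-1}(r)/r=x$. If $x=X(w)$ with $w\ge r_c$, the largest solution is $w$. ∎

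PROOF OF LEMMA 3:

(i) By Lemma 2, $\lim_\tau\rho(x,\mu_\tau)$ is below $w$ if $x<X(w)$ and above $w$ if $x>X(w)$. So $X_\tau\to X$ pointwise. The convergence is locally uniform because the functions are monotone and $X$ is continuous.

Let $\lambda_\tau^w$ be the law of $r_d(X_\tau(w))\mathbf 1_{d\ge1}$. This variable is nondecreasing in $w$ for each $d$ and has mean $w-\mu_\tau(0)$. So $w\mapsto\lambda^w_\tau$ is 1-Lipschitz in the Wasserstein distance $W_1$, which metrizes the compact space of distributions on $[0,1]$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to a 1-Lipschitz limit. Since $\nu^w_\tau$ is the image of $\lambda^w_\tau$ under $r\mapsto F^{-1}(r)/X_\tau(w)$, part (i) follows.

(ii) Taking limits in (1) gives $\int F(X(w)s)\,\nu^w(ds)=w$. If $w'>\max\{w,r_c\}$, then eventually $X_\tau(w)<X(w')$. Since $r_d(X(w'))\downarrow w'$ and the sequence is deep, $\nu^w([0,w'])=1$. So $\nu^w$ is concentrated on $[0,\max\{w,r_c\}]$. If $w\ge r_c$, then $F(X(w)s)<w$ for all $s<w$, which forces $\nu^w=\delta_w$.

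(iii) It suffices to identify every subsequential profile. With common depth, $\nu^w$ is a point mass, and (ii) locates it. For any $\mu_\tau$,
$$0\le\int\big(s-F(X_\tau(w)s)\big)\,\nu_\tau^w(ds)=\sum_{d\ge1}\mu_\tau(d)(r_{d-1}-r_d)\le q_\tau .$$
If depths are diffuse and $w<r_c$, it follows that $\int(s-F(x_cs))\,\nu^w(ds)=0$. By Lemma 2(i), $\nu^w$ is concentrated on $\{0,r_c\}$, and (ii) gives the weights. ∎

*Preliminaries on the Firm's Problem.*—For a distribution $\nu\ne\delta_0$ on $[0,1]$ and $x\in(\underline x,1)$, put
$$B_\nu(y)=\int F(ys)\,\nu(ds),\qquad U(y)=\frac{c'(x-\underline x)}{B_\nu'(x)}\,B_\nu(y)-c(y-\underline x),$$
so that $U'(x)=0$. Call the pair $(\nu,x)$ *optimal* if $x$ maximizes $U$. Call it *strict* if the maximizer is unique and $U''(x)<0$. Definition 1 applies these notions to $(\nu^w,X(w))$.

Let $\Psi_\tau(w)$ be the sum in (3) at $x=X_\tau(w)$, and let $K_\tau(w)=M(X_\tau(w))/(g(w)\Psi_\tau(w))$. By Lemma 3, $\Psi_\tau\to\Psi$ and $K_\tau\to K$ locally uniformly. A strength $X_\tau(w)>\underline x$ is an equilibrium exactly when $K_\tau(w)=\kappa$ and $(\nu_\tau^w,X_\tau(w))$ is optimal. We use three facts.

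**(A2)** *Among the pairs just described, the optimal ones form a closed set and the strict ones form an open set.*

Let $(\nu_k,x_k)\to(\nu,x)$. Then $U_k-U$ is a polynomial of bounded degree whose coefficients tend to zero. Closedness follows. If $(\nu,x)$ is strict, take a compact interval $I$ around $x$ on which $U''<0$. Since $U$ is continuous and decreases near $1$, we have $\sup_{y\notin I}U(y)<U(x)$. For large $k$, both inequalities hold for $U_k$, and its stationary point $x_k$ lies in $I$. So $(\nu_k,x_k)$ is strict.

**(A3)** *On an interval where the inequality in (5) holds, a function $V(y)=bB_\nu(y)-c(y-\underline x)$ with $b>0$ has at most one stationary point, and $V''<0$ there.*

By (A1), $yB_\nu''\le(m-1)B_\nu'$. At a stationary point, therefore, $V''\le(m-1)c'/y-c''<0$. So $V'$ can cross zero only downward, and at most once.

**(A4)** *For fixed $\kappa$, all best responses lie below some $\bar y<1$.*

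Indeed, a best response satisfies $c'(y-\underline x)\le\kappa\,g(0)\max F'$.

PROOF OF LEMMA 4:

(i) By Lemma 2(i), the tangent to $F$ at any $z\ge z_c$ lies above $F$ on $[0,1]$. If $x\ge x_c$, then $x\,r_{d-1}(x)\ge z_c$ for all $d\ge1$. So $P(\cdot\,;x)$ lies below its tangent at $x$. As $c$ is convex, (3) implies global optimality.

For $w\ge r_c$ we have $X(w)w\ge z_c$. The same argument, together with $c''>0$, shows that $(\delta_w,X(w))$ is strict. Now suppose $w_k\uparrow r_c$, and let $\nu_k$ be the distribution at level $w_k$ in any profile. Lemma 3(ii) forces $\nu_k\to\delta_{r_c}$, so $(\nu_k,x_c)$ is eventually strict by (A2). This gives $\eta_0$.

(ii) With diffuse depths, $U_w=U_{r_c}$ for all $w<r_c$ by Lemma 3(iii). Under (5), apply (A3).

(iii) For $w\le r_c$, let $s=F^{-1}(w)/x_c$, which increases in $w$. Then
$$U_w'(y)=c'(x_c-\underline x)\,\frac{F'(ys)}{F'(x_cs)}-c'(y-\underline x).$$
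By (A1), the elasticity of the ratio with respect to $s$ is $\psi'(F(ys))-\psi'(F(x_cs))$. This is negative for $y>x_c$ and positive for $y<x_c$. Integrating, $U_w(y)-U_w(x_c)$ decreases strictly in $w$ for every $y\ne x_c$. So does
$$U_w''(x_c)=c'(x_c-\underline x)\,\frac{\psi'(w)-1}{x_c}-c''(x_c-\underline x).$$
Levels above $r_c$ are covered by (i). ∎

PROOF OF PROPOSITION 1:

(i) Every equilibrium satisfies (3). This includes a corner at $\underline x$, where marginal cost is zero and marginal benefit is nonnegative. Let $w_\tau$ be the reliability of $x_\tau$. By (A4) and Lemma 2, $w<1$. If $w=0$, Jensen's inequality gives $M(x_\tau)\le\kappa\,g(0)\,\psi(w_\tau)\to0$, so $x_\tau\to\underline x$. Otherwise $x_\tau=X_\tau(w_\tau)\to X(w)$ and $\kappa=K_\tau(w_\tau)\to K(w)$, and $w$ is sustainable by (A2).

(ii) By (A2), Lemma 3(i), and compactness, for large $\tau$ the pair $(\nu_\tau^w,X_\tau(w))$ is strict for every $w\in[w_1,w_2]$. The continuous function $K_\tau-\kappa$ has opposite signs at the endpoints, so it has a zero in between. That zero is the reliability of an equilibrium. ∎

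PROOF OF THEOREM 1:

*Existence.* Choose $x_1\in(\underline x,x_c)$ with $x_1>(m-1)(x_1-\underline x)$. Since $c''(u)\ge c'(u)/u$, the inequality in (5) holds on $(\underline x,x_1]$. For $x\in[\underline x,x_1]$,
$$\partial_yP(y;x)\le\max F'\cdot\sum_{d\ge1}\mu_\tau(d)\,(x_1/x_c)^{d-1}\to0 .$$
So for large $\tau$ the derivative of the payoff is negative on $[x_1,1)$. It is positive at $y=\underline x$, because $\underline x>0$ and $c'(0)=0$. By (A3) the best response is unique, and hence continuous in $x$. It maps $[\underline x,x_1]$ into itself, so it has a fixed point. The set of equilibria is closed and lies in $[\underline x,\bar y]$, so it has a greatest element.

*Limits.* Part (i) follows from Proposition 1(i).

For (iv), take $\kappa'\in(\underline\kappa,\kappa)$ and $w_1=w^*(\kappa')$. Then $w_1>w_0$ and $K(w_1)<\kappa$. Proposition 1(ii), with $w_2$ near $1$, gives $\liminf\rho_\tau^*\ge w_1$. Now let $\kappa'\uparrow\kappa$. Proposition 1(i) gives the upper bound and the claim about strengths.

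If $\underline\kappa<\kappa<\bar\kappa$, then $w^*(\kappa)<r_c$, so $x_\tau^*\to x_c$. The approach is from below because $\rho(x_c,\mu_\tau)\ge r_c$. This proves (ii). For every $\kappa'>\bar\kappa$ we have $w^*(\kappa')\ge r_c$. As $w^*$ increases strictly, $w^*(\kappa-)>r_c$ when $\kappa>\bar\kappa$. This proves (iii).

*Monotonicity.* Pick $w_1>w_0$ with $K(w_1)<\kappa_1$, and $w_2>\max\{w_1,r_c\}$. For large $\tau$ we have $K_\tau(w_1)<\kappa_1$, and (3) is sufficient for equilibrium at every reliability in $[w_1,1)$. Sufficiency follows from (A2) on $[w_1,w_2]$ and from Lemma 4(i) above $w_2$. Also $K_\tau(w)\to\infty$ as $w\to1$. So for $\kappa\ge\kappa_1$ we have $\rho_\tau^*(\kappa)=\max\{w\ge w_1:K_\tau(w)\le\kappa\}$, which increases strictly in $\kappa$.

*Equality of thresholds.* In each listed case, Lemma 4 shows that no level below $w_0$ is sustainable. Continuity of $K$ gives $\kappa_0=\underline\kappa$. ∎

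PROOF OF THEOREM 2:

Part (i) follows from $w_0=0$, from $\Psi(w)=w$ on $(0,r_c]$, and from (6).

Below, $b_i$ and $C_i$ are positive constants that do not depend on the depth distribution. By Lemma 2(i), the polynomial $r-F(x_cr)$ is positive on $(0,r_c)$, with a simple zero at $0$ and a double zero at $r_c$. So
$$b_1\,r\,(r_c-r)^2\le r-F(x_cr)\le C_1(r_c-r)^2\qquad\text{on }[0,r_c].\tag{A5}$$

*Lower bounds on the length.* Fix $u_0\in(r_c-\eta_0,r_c)$ with $\psi'(u_0)<0$. The map $r\mapsto F(x_cr)$ is an increasing bijection of $(0,r_c)$. So $u_j=F(x_cu_{j+1})$ defines an increasing sequence $(u_j)_{j\in\mathbb Z}$ in that interval. Put $a_j=r_c-u_j$. By (A5), $a_j-a_{j+1}\le C_1a_{j+1}^2$, so $1/a_{j+1}-1/a_j\le C_1$. Concavity of $\psi$ then gives, for $j\ge0$,
$$\psi(u_j)-r_c\ge|\psi'(u_0)|\,a_j\ge\frac{b_2}{j+1}.$$

Under the hypothesis of (ii), pass to a subsequence along which the law of $d-D_\tau$ converges to a distribution $p$ on $\mathbb Z$. This does not change the profile. The distribution $p$ has a finite first moment by Fatou's lemma, and $D_\tau\to\infty$ because the sequence is deep.

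Fix an integer $J\ge1$ and choose $x_\tau$ with $r_{D_\tau+J}(x_\tau)=u_0$. Lemma 2(ii) gives $x_\tau\to x_c$. Hence $r_{D_\tau+k}(x_\tau)\to u_{J-k}$ for each $k\in\mathbb Z$, and
$$\rho(x_\tau,\mu_\tau)\to w_J:=\sum_kp(k)\,u_{J-k}\in(0,r_c).$$
Because $\Psi_\tau\to\Psi$ locally uniformly,
$$\Psi(w_J)=\sum_kp(k)\,\psi(u_{J-k})\ \ge\ r_c+b_2\sum_{k\le J}\frac{p(k)}{J-k+1}-r_c\sum_{k>J}p(k).\tag{A6}$$

The first sum on the right is at least $p([-J,J])/(2J+1)$. The second is $o(1/J)$, since $p$ has a finite first moment. So $\Psi(w_J)>r_c$ for large $J$. Also $w_J\ge u_0\sum_{k\le J}p(k)>r_c-\eta_0\ge w_0$ for large $J$. Since $g(w_J)\ge g(r_c)$,
$$\underline\kappa\le K(w_J)\le\bar\kappa\,r_c/\Psi(w_J)<\bar\kappa .\tag{A7}$$
This proves (ii).

If $p$ is uniform on $\{1,\dots,1/q\}$, take $J=1/q$. Then $w_J\ge u_0>w_0$, and (A6) gives
$$\Psi(w_J)-r_c\ge b_2\,q\sum_{j=1}^{1/q}\frac1j\ge\frac{b_2}2\,q\log(e/q).$$
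As $q\log(e/q)\le1$, the lower bound in (iii) follows from (A7).

*Upper bound on the length.* Let $\ell(r)=\max\{0,\min\{r,r_c-r\}\}$. By Lemma 1 and (A1), $\psi(r)-r\le C_2\,\ell(r)$ on $[0,1]$. Fix $w<r_c$ and write $r_d=r_d(X_\tau(w))$. Then $X_\tau(w)<x_c$, and
$$\Psi_\tau(w)-w\le C_2\sum_d\mu_\tau(d)\,\ell(r_d).$$

For $\epsilon\in(0,1]$, the set $\{\epsilon<\ell\le2\epsilon\}$ is covered by two intervals of length at most $\epsilon$. By (A5), whenever $r_d$ lies in this set, $r_d-r_{d+1}\ge b_3\epsilon^2$. So at most $C_3/\epsilon$ depths have $r_d$ in the set, and they contribute at most $2C_3q_\tau$ to the sum.

Add these bounds over the values $\epsilon=q_\tau,2q_\tau,4q_\tau,\dots$ that do not exceed $1$. Depths with $\ell(r_d)\le q_\tau$ contribute at most $q_\tau$ in total. In the limit we obtain $\Psi(w)\le w+C_4\,q\log(e/q)$.

If $wg(w)$ is nondecreasing, then for all $w<r_c$,
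$$g(w)\Psi(w)\le r_c\,g(r_c)+C_4\,g(0)\,q\log(e/q).$$
By (6), $K\ge\bar\kappa\,(1-C_5\,q\log(e/q))$ on all of $(0,1)$. ∎

PROOF OF THEOREM 3:

By Lemma 1, $\psi$ is concave and increasing on $[0,r_c]$, so $\psi'/\psi\ge\psi'(r_c)/r_c$ there. Hence $(g\psi)'>0$ on $(0,r_c]$. For $w<r_c$, (4) gives
$$K(w)\ge\frac{M(x_c)}{g(w)\psi(w)}>K(r_c)\ge\bar\kappa .$$
So $\kappa_0=\bar\kappa$.

Since $X'(r_c)=0$ and $(g\psi)'(r_c)>0$, the right derivative of $K$ at $r_c$ is negative. So $\bar\kappa=K(\bar w)$ for some $\bar w>r_c$, and $w^*(\kappa-)\ge\bar w$ for all $\kappa>\bar\kappa$. Apply Theorem 1(iv) with $\gamma=X(\bar w)-x_c$. ∎

VERIFICATION OF THE SECOND EXAMPLE:

On the precipice, if $r_{\tau-1}$ has a limit below $r_c$, then $r_{2\tau-1}\to0$. With Lemma 3(ii), this determines the profile:
$$\nu^w=\theta\delta_s+(1-\theta)\delta_0\ \text{ for }w\le\theta r_c,\qquad \nu^w=\theta\delta_{r_c}+(1-\theta)\delta_s\ \text{ for }\theta r_c\le w\le r_c.$$
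In each range, $s$ runs from $0$ to $r_c$.

With the given costs, $U''(x_c)>0$ whenever $x_cB_\nu''(x_c)/B_\nu'(x_c)>3/2$. For $\nu=\delta_s$, this ratio decreases in $s$ and tends to $2$ as $s\to0$, by (A1). Fix $s_1\in(0,r_c)$ at which it exceeds $3/2$. Then no level $w\le\theta F(x_cs_1)$ is sustainable. For small $\theta$, neither is $w_1=\theta r_c+(1-\theta)F(x_cs_1)$. On the other hand $U_{\theta r_c}=U_{r_c}$, so all levels near $\theta r_c$ are strictly sustainable.

On $[\theta F(x_cs_1),r_c]$, the function $\Psi$ is positive and, by the proof of Lemma 3(i), Lipschitz. So for large $\Lambda$, the function $K$ increases strictly on $[\theta F(x_cs_1),1)$. By Proposition 1, the greatest equilibrium tends to $x_c$ at $\kappa=K(\theta r_c)$. At the larger productivity $K(w_1)$, no sustainable level solves $K(w)=\kappa$, so every equilibrium has vanishing reliability. ∎

PROOF OF PROPOSITION 2:

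Each best response $y$ satisfies $M(y)=\kappa\,g(w)\sum_{d\ge1}\mu(d)\,y\,r_{d-1}F'(y\,r_{d-1})$. Integrating over $\sigma$ and using the convexity of $M$,
$$M(\bar x)\le\kappa\,g(w)\sum_{d\ge1}\mu(d)\,r_{d-1}R'(r_{d-1}).$$
By concavity, $rR'(r)=\int\psi(F(yr))\,\sigma(dy)\le\psi(R(r))$. A second use of Jensen's inequality bounds the sum by $\psi(w)$.

For the other bound, set $F=1$ on $[1,\infty)$. Since $F'(1)=0$, the derivative $R'$ is $L$-Lipschitz on $[0,\infty)$. We have $R(s)\le s$ for all $s\ge r_{d-1}$. This is clear for $s\ge1$, and for $s\in[r_{j+1},r_j]$ it follows from $R(s)\le R(r_j)=r_{j+1}$.

Let $\Delta_d=r_{d-1}-r_d$. Suppose $R'(r_{d-1})=1+\epsilon$ with $\epsilon>0$. At $s=r_{d-1}+\epsilon/L$, Taylor's inequality gives
$$r_{d-1}+\frac\epsilon L\ \ge\ R(s)\ \ge\ r_d+(1+\epsilon)\frac\epsilon L-\frac{\epsilon^2}{2L},$$
so $\epsilon\le\sqrt{2L\Delta_d}$. In all cases, therefore,
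$$r_{d-1}R'(r_{d-1})\le r_d+\Delta_d+\sqrt{2L\Delta_d}.$$
Since $\sum_d\mu(d)\Delta_d\le q$, summing and applying the Cauchy–Schwarz inequality proves (7).

Now take mixed equilibria along a deep sequence whose reliabilities converge to $w>0$. Along a further subsequence, their mean strengths converge to some $\bar x\le\bar y$. We claim that $\bar x\ge X(w)$. If not, choose $x'\in(\bar x,X(w))$. By Jensen's inequality, $R(r)\le\hat F(x'r)$ for large $\tau$. The iterates of $r\mapsto\hat F(x'r)$ from $1$ tend to $0$ if $x'<x_c$, and equal $r_d(x')$ otherwise. Either way their limit is below $w$, a contradiction.

It follows that $w<1$. Then (7) gives $K(w)\le\kappa$ if $w\ge r_c$, and also if $w<r_c$ and depths are diffuse. In the diffuse case $\underline\kappa=\min K$. The remaining claims follow. ∎

PROOF OF PROPOSITION 3:

Let $x=x_c-\epsilon$. For a fixed $v\in(0,r_c)$, let $T_v(x)=\min\{d:r_d(x)\le v\}$. We first show that $\epsilon\,T_v(x)^2\to A$ as $\epsilon\downarrow0$.

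Put $\alpha=r_c/x_c$, $\beta=(1-\psi'(r_c))/(2r_c)>0$, and $Q(r)=\alpha\epsilon+\beta(r-r_c)^2$. A Taylor expansion using (A1) gives
$$r-F(xr)=Q(r)+O\big(\epsilon^2+\epsilon|r-r_c|+|r-r_c|^3\big).$$

Fix a small $\eta>0$ and let $\epsilon\le\eta^2$. If $|r_d-r_c|\le\eta$, then $r_d-r_{d+1}=(1+O(\eta))\,Q(r_d)$. Over this step $Q'=O(\eta)$, so $Q$ changes by a factor $1+O(\eta)$. Thus
$$\int_{r_{d+1}}^{r_d}\frac{dr}{Q(r)}=1+O(\eta).$$
These steps cover $[r_c-\eta/2,r_c+\eta/2]$, and $\int_{\mathbb R}dr/Q=\pi/\sqrt{\alpha\beta\epsilon}$. Their number is therefore
$$(1+O(\eta))\Big(\frac{\pi}{\sqrt{\alpha\beta\epsilon}}+O(1/\eta)\Big).$$
The number of other steps before $T_v$ stays bounded as $\epsilon\to0$, because $r-F(x_cr)>0$ on $[v,1]\setminus\{r_c\}$. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\epsilon\,T_v^2\to\pi^2/(\alpha\beta)=A$.

By Proposition 1(i), $x_\tau\to x_c$, and the approach is from below because $w<r_c$. With common depth, $r_\tau(x_\tau)\to w$. So $T_{v'}(x_\tau)\le\tau\le T_v(x_\tau)$ eventually whenever $v<w<v'<r_c$, which gives the first limit.

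With geometric depths, Lemma 3 gives $\mu_\tau(\{1,\dots,T_v(x_\tau)\})\to w/r_c$. Hence $T_v(x_\tau)/\tau\to\log\big(r_c/(r_c-w)\big)$, which gives the second. ∎
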